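# Admission Control under Primary Interference by Polling a Few Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a wireless network in which every link asks for a fixed share of time, and two links interfere exactly when they have a common endpoint. Ganesan showed that if every node inspects the ball of radius $d$ around itself, then admission control is possible within a factor $(2d+3)/(2d+2)$ of optimal. Such a ball can be exponentially large. The present work asks how many nodes really have to be consulted. A poll of a node returns the demands of its links, and polls spread adaptively along links. It is shown that $2d+1$ polls per node give the same factor in every network, and that no algorithm with $2d+1$ polls per node has a smaller factor. The computation at a node falls from $O(\Delta^{5d})$ to $O(d^5\Delta)$, where $\Delta$ is the maximum degree. Next, suppose the existing demands are feasible and leave each node idle for at least a fraction $1/(2d+3)$ of the time. Then one new flow can be decided, with the same factor, by $O(d^2)$ polls in the entire network. The exponent $2$ is best possible for algorithms that store only the demands and are correct from every such state.

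**Index terms:** wireless ad hoc networks, admission control, primary interference model, local algorithms, matching polytope, odd cuts, lower bounds

## 1. Introduction

A voice or video flow is useful only if the network can reserve bandwidth for it. Before accepting such flows, an ad hoc network must make sure that they can be scheduled together. No node knows all the demands, and every report sent by another node costs energy. It is therefore desirable to reach a safe decision from few reports, while turning away few demands that could have been served.

For the primary interference model, Ganesan [8] analyzed a distance-$d$ distributed algorithm in which every node collects all demands in its ball of radius $d$. This algorithm is a factor of
$$\alpha_d=\frac{2d+3}{2d+2}$$
away from optimal. In a network of maximum degree $\Delta$, a node may have to hear from about $\Delta^d$ others, and the bound obtained for its computation is $O(\Delta^{5d})$. This is presented in [8] as a tradeoff between performance and complexity.

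However, the example which forces the factor $\alpha_d$ is an odd cycle, in which a ball has only $2d+1$ nodes. The example shows that a node must look far. It does not show that a node must look in every direction. This suggests the following question: *how many nodes must a node hear from in order to guarantee the factor $\alpha_d$?* It is shown here that the odd cycle is already a worst case, because $2d+1$ suitably chosen nodes suffice in every network.

### 1.1. Model and Problem Formulation

Let $G=(V,L)$ be a finite simple network graph whose nodes have distinct identifiers. A link demand vector $\tau$ gives each link $\ell$ a rational number $\tau(\ell)\ge0$, the fraction of time for which $\ell$ must be active. Under primary interference, the active links must form a matching at all times. Thus $\tau$ is *feasible* if it lies in the convex hull $P_I$ of the characteristic vectors of matchings. The *idle time* of a node $v$ is
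$$s(v)=1-\sum_{\ell\ni v}\tau(\ell).$$

Fix an integer $d\ge1$ and put $\varepsilon=1/(2d+3)$, so that $\alpha_d=1/(1-\varepsilon)$. A demand vector *has reserve* if $s(v)\ge\varepsilon$ for every node $v$. Let $Q_d$ be the set of feasible vectors that have reserve. If $\tau$ is feasible, then $(1-\varepsilon)\tau\in Q_d$. Hence
$$Q_d\subseteq P_I\subseteq\alpha_dQ_d. \tag{1}$$

A *poll* of a node returns the links incident to it, with their other endpoints and their demands. A node first polls itself, and this poll is counted. It may then poll any neighbor of a node it has already polled. Its choices may depend on all earlier answers. Two problems are studied.

**Admission of a demand vector.** In a *$q$-poll algorithm*, every node makes at most $q$ polls and then votes. The vector $\tau$ is admitted if all nodes vote yes. As in [8], the algorithm is *a factor of at most $\alpha$ away from optimal* if, in every network, it admits only feasible vectors and admits $\tau$ whenever $\alpha\tau$ is feasible.

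**Admission of a single flow.** The existing demand is an arbitrary vector $\tau^0\in Q_d$. A new flow raises the demand of one link $uu'$, giving a vector $\tau$. Only node $u$ makes polls, and these are answered according to $\tau$. Nothing except the demands is stored between requests. A *single-flow algorithm with factor $\alpha_d$* must reject if $\tau$ is infeasible and must admit if $\alpha_d\tau$ is feasible.

### 1.2. Summary of Results

The following results are obtained, all for the primary interference model.

1. *An optimal polling algorithm.* There is a deterministic $(2d+1)$-poll algorithm that admits exactly the vectors in $Q_d$ (Theorem 5). It has factor $\alpha_d$, and no $(2d+1)$-poll algorithm has a smaller factor (Proposition 6).

2. *Polynomial complexity.* Each node performs $O(d^5\Delta)$ arithmetic operations (Theorem 8). Thus the exponential cost in the tradeoff of [8] can be avoided with no loss of performance.

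3. *The cost of a single flow.* There is a deterministic single-flow algorithm with factor $\alpha_d$ that makes at most $6(2d+1)^2$ polls (Theorem 11). Every single-flow algorithm with this factor needs $d^{2-o(1)}$ polls (Theorem 13). The upper bound uses exhaustive local computation. With $O(d^4)$ polls, time polynomial in $d$ and $\Delta$ suffices (Proposition 14).

Section 2 discusses earlier work. Section 3 treats the admission of a demand vector, and Section 4 the admission of a single flow. Section 5 lists some open questions.

## 2. Related Work

Shannon's edge-coloring bound [17] gives the factor $3/2$ when a node knows only its own links. The factor $5/4$ for $d=1$ is in [7]. The general factor $\alpha_d$ is in [8], which is the work closest to the present one. Its proof uses Edmonds' theorem [5] and the observation, taken from Gerke and McDiarmid [9], that large odd sets are nearly controlled by the constraints at single nodes. That observation is used here too.

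When the whole network is known, feasibility can be decided in polynomial time [14], [10]. Padberg and Rao [14] regard idle times as capacities of edges to an extra vertex, and they find a minimum odd cut among the minimum cuts between pairs of vertices. The function $f$ below is their cut function, and Lemma 1 is a variant of their argument. Ahn and Guha [1] find nearly most violated small odd sets of a perturbed matching polytope in near-linear time. These algorithms read the entire graph.

The distinction between distance and the number of inspected nodes was studied by Rosenbaum and Suomela [16]. For matchings the two can differ greatly: a local computation algorithm that finds a matching within $\varepsilon|V|$ of maximum needs $\Delta^{\Omega(1/\varepsilon)}$ queries [2]. Theorem 5 shows that checking a proposed point of the matching polytope is much cheaper.

The device of making every node a small sink comes from local flow algorithms [13], [11]. Small cuts near a given vertex can be found by the algorithms of Forster et al. [6] and, in weighted graphs, of Nalam and Saranurak [12]. The latter is guaranteed to succeed when there is an *extreme* set, one whose nonempty proper subsets all have larger cuts. The odd sets needed here need not be extreme (Example 2), and neither algorithm controls parity. The nearly quadratic lower bound in [12] is conditional and concerns time, whereas Theorem 13 is unconditional and concerns the number of nodes inspected. Finally, the proof of Theorem 11 follows the classical decision tree argument in which one repeatedly queries a certificate that must meet the unknown one [3].

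## 3. A Polling Algorithm for the Primary Interference Model

In this section it is shown that a minimal violated odd set always has a member from which it can be found quickly. The method of finding it is then given and analyzed.

### 3.1. Preliminaries

For disjoint sets $X,Y\subseteq V$, let $\tau(X,Y)$ be the total demand of the links between them. Write $s(X)=\sum_{v\in X}s(v)$ and define
$$f(X)=|X|-2\sum_{\ell\in E(G[X])}\tau(\ell)=s(X)+\tau(X,V\setminus X).$$
A set $W$ is *overloaded* if $|W|$ is odd and $f(W)<1$. Equivalently, $|W|$ is odd and the links inside $W$ have total demand greater than $(|W|-1)/2$.

Edmonds' theorem [5] states that $\tau$ is feasible if and only if all idle times are nonnegative and no set is overloaded. If the links of positive demand form a bipartite graph, then nonnegative idle times suffice. If $\tau$ has reserve, then an overloaded set satisfies $\varepsilon|W|\le f(W)<1$, and so $|W|\le2d+1$.

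Two identities follow by counting links. For $Z\subseteq X$,
$$f(X\setminus Z)-f(X)=\tau(Z,X\setminus Z)-s(Z)-\tau(Z,V\setminus X). \tag{2}$$
For any $X$ and $Y$,
$$f(X)+f(Y)-f(X\setminus Y)-f(Y\setminus X)=2s(X\cap Y)+2\tau\big(X\cap Y,\,V\setminus(X\cup Y)\big). \tag{3}$$
The right side of (3) is nonnegative when $\tau$ has reserve.

**Lemma 1.** *Suppose $\tau$ has reserve, and let $W$ be an inclusion-minimal overloaded set. Then there is a node $w\in W$ such that*
$$f(W\setminus Z)>f(W)\quad\text{for every nonempty } Z\subseteq W\setminus\{w\}. \tag{4}$$

Such a node is called a *core* of $W$.

*Proof:* Suppose there is no core. Then every node of $W$ lies in a proper subset $X$ of $W$ with $f(X)\le f(W)$. Among all covers of $W$ by such subsets, choose one in which the sum of the cardinalities is least.

Suppose two members $X,Y$ of this cover intersect. By (3), after exchanging their names if necessary, $f(X\setminus Y)\le f(X)$. Replacing $X$ by $X\setminus Y$ gives a cover with a smaller sum. Hence the cover is a partition. Since $|W|$ is odd, some part has odd cardinality. This part is overloaded, contrary to the minimality of $W$. ∎

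**Example 2.** Let $d\ge3$, and consider a triangle $W=\{w,a,b\}$ with $\tau(ab)=1-3\varepsilon$ and $\tau(wa)=\tau(wb)=2\varepsilon$. This vector has reserve, and $f(W)=1-2\varepsilon$. The even subset $\{a,b\}$ has the smaller value $6\varepsilon$. Thus $w$ is the only core.

### 3.2. Exploration from a Node

Regard the demands as capacities of undirected links. A set $A$ containing $v$ is *supplied by $v$* if there is a network flow in $G[A]$, with source $v$, that delivers exactly $\varepsilon$ to each node of $A\setminus\{v\}$. This network flow is only a device for choosing polls. The following procedure grows a supplied set one node at a time.

**Algorithm 3. explore($v$)**

```
A := {v};  x := v
repeat at most 2d+1 times:
    poll x
    if A + z is supplied by v for some node z outside A:
        x := any such z;  A := A + x
    else:
        leave the loop
return yes if the demands on G[A] are feasible, else no
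```

One pass through the loop is called a *step*. Whenever $z$ is sought, all nodes of $A$ have been polled, so every link of $G[A\cup\{z\}]$ is known. A suitable $z$ receives a positive amount from $A$, so it is adjacent to $A$ and may be polled. At the end, at most one node of $A$ is unpolled, and so all demands on $G[A]$ are known.

### 3.3. Performance Analysis

The next lemma says that an exploration from a core wastes few steps outside $W$ and cannot stop before it has found $W$.

**Lemma 4.** *Suppose $\tau$ has reserve. Let $W$ be a minimal overloaded set with core $w$, and let $A$ be supplied by $w$. Then:*

*(a) $|A\cup W|\le2d+2$;*

*(b) if $W\not\subseteq A$, then $A\cup\{z\}$ is supplied by $w$ for some $z\notin A$.*

*Consequently, explore($w$) returns no.*

*Proof:* (a) Everything delivered to $A\setminus W$ crosses a link leaving $W$. Hence
$$\varepsilon|A\cup W|\le\varepsilon|W|+\tau(W,V\setminus W)\le f(W)<1.$$

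(b) Form a flow network with source $w$ as follows. Links of $G[A]$ may be used in either direction. Links between $A$ and $V\setminus A$ may be used only away from $A$, and all other links are omitted. Every node other than $w$ has an arc of capacity $\varepsilon$ to a new sink.

Start with the flow that supplies $A$, and augment it along paths until it is maximum. An augmenting path never leaves the sink, so the sink arcs of $A\setminus\{w\}$ stay saturated.

Suppose the sink arc of some $z\notin A$ is saturated. Decompose the flow into paths and cycles, and keep only the paths that enter the sink from $A\cup\{z\}$. These paths avoid all other nodes outside $A$, since such nodes have no outgoing arcs except their sink arcs. Thus $A\cup\{z\}$ is supplied by $w$.

Suppose instead that no such arc is saturated. Let $S$ be the set of nodes reachable from $w$ in the residual network. The flow is maximum, so $S\subseteq A$. Therefore every link of $G$ with exactly one end in $S$ is present in the flow network, carries its full capacity out of $S$, and carries nothing into $S$.

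The set $Z=W\setminus S$ is nonempty and does not contain $w$. It receives $\tau(Z,W\setminus Z)$ from $W\cap S$. Flow can leave $Z$ only on sink arcs or on links to $V\setminus W$. Hence
$$\tau(Z,W\setminus Z)\le\varepsilon|Z|+\tau(Z,V\setminus W)\le s(Z)+\tau(Z,V\setminus W).$$
By (2), this contradicts (4), and (b) follows.

Finally, explore($w$) ends either with $|A|=2d+2$ or because $A$ cannot be extended. In the first case (a) gives $W\subseteq A$, and in the second case (b) does. So the demands on $G[A]$ are infeasible. ∎

**Theorem 5.** *Let each node $v$ vote yes if and only if $s(v)\ge\varepsilon$ and explore($v$) returns yes. This $(2d+1)$-poll algorithm admits exactly the vectors in $Q_d$. In particular, it is a factor of at most $\alpha_d$ away from optimal.*

*Proof:* A feasible vector is feasible on every subgraph, so every vector in $Q_d$ is admitted. A vector without reserve is rejected by a node with $s(v)<\varepsilon$. An infeasible vector with reserve has a minimal overloaded set by Edmonds' theorem. This set has a core by Lemma 1, and the core votes no by Lemma 4. The last assertion follows from (1). ∎

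Every vector admitted by the distance-$d$ algorithm of [8] is feasible and has reserve, so it is admitted here as well. The converse fails for the triangle with all demands $1/3$.

**Proposition 6.** *For every $d\ge0$, no $(2d+1)$-poll algorithm has a factor smaller than $\alpha_d$.*

*Proof:* Suppose an algorithm has factor $\alpha$. As in [8], consider the cycle $C_{2d+3}$. Give every link the same demand $t>(d+1)/(2d+3)$. This vector is infeasible, so some node votes no.

The nodes which it polled form a path with at most $2d+1$ nodes. Thus some link has both ends unpolled. Change the demand of that link to $0$, and call the result $\tau'$. The same node still votes no, so $\alpha\tau'$ is infeasible. The links of positive demand in $\tau'$ form a path, so $2t\alpha>1$. Letting $t$ decrease to $(d+1)/(2d+3)$ gives $\alpha\ge\alpha_d$. ∎

**Remark 7.** It is essential that the polls depend on the demands. Suppose each node of $K_n$ polls a fixed set of $q$ nodes, where $n>2q^2$. Join two nodes if some polled set contains both. The resulting graph has average degree at most $q(q-1)$, so by Turán's theorem it has an independent set of three nodes. Put demand $t>1/3$ on the three links between them and $0$ elsewhere. Every node misses one of these links. The argument of Proposition 6 then shows that the factor is at least $3/2$.

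### 3.4. Complexity Analysis

**Theorem 8.** *In the algorithm of Theorem 5, each node performs $O(d^5\Delta)$ arithmetic operations, where $\Delta$ is the maximum degree of $G$.*

*Proof:* There are at most $2d+1$ steps. In each step, at most $(2d+1)\Delta$ nodes $z$ are tried. Each trial is a maximum flow computation on at most $2d+3$ vertices, which takes $O(d^3)$ operations. Feasibility on $n$ nodes can be decided in $O(n^5)$ operations [10], and the final test has $n\le2d+2$. ∎

The polls are made one after another, so the delay can exceed that of flooding a ball. The saving is in the number of reports and in computation.

**Remark 9.** If each node knows the topology of its ball of radius $d$, then its polls can be confined to that ball. To see this, let $\tau$ have reserve and let $W$ be a minimal overloaded set. The graph $G[W]$ is connected, since otherwise an odd component would be overloaded.

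Suppose $G[W]$ has a cut vertex $c$. Split $W\setminus\{c\}$ into nonempty sets $W_1,W_2$ with no link between them. If both are even, add the odd set inequalities of $W_1\cup\{c\}$ and $W_2\cup\{c\}$. If both are odd, add those of $W_1$ and $W_2$ to the inequality $s(c)\ge0$. In either case $W$ is not overloaded, a contradiction.

Hence $G[W]$ is $2$-connected, and any two of its nodes lie on a cycle of length at most $2d+1$. So $W$ lies in the ball of radius $d$ around its core, and Lemma 4 applies to the subgraph induced by that ball.

## 4. Admission of a Single Flow

In Theorem 5 every node explores. If only one link has changed, it is desirable that most nodes stay silent. The difficulty is that the endpoints of this link need not be cores, as in Example 2. In this section, upper and lower bounds are obtained for the cost of locating a core.

### 4.1. A Single-Flow Algorithm

Put $N=2d+1$. Node $u$ simulates several explorations at once, each of which can be paused between steps. A node is *finished* if its exploration has been completed. Let $R$ be the set of nodes polled so far, and let $R^+$ consist of $R$ and all its neighbors.

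A *candidate* is a pair $(X,z)$ with the following properties:

- $u\in X\subseteq R^+$ and $|X|\le N$;
- $z$ is an unfinished node of $X$;
- $f(X\setminus Z)>f(X)$ for every nonempty $Z\subseteq(X\cap R)\setminus\{z\}$.

By (2), the last property involves only links incident to $R$. Thus node $u$ can list the candidates without further polls.

**Algorithm 10. admitFlow($uu'$)**

```
poll u and u'; reject if either has idle time below 1/(2d+3)
repeat at most 3N times, while a candidate exists:
    choose any candidate (X, z)
    do one more step of explore(x) for each unfinished x in X - z
    complete explore(z)
    reject if some completed exploration has returned no
admit
```

One pass through this loop is called a *round*.

### 4.2. Performance Analysis

**Theorem 11.** *Let $\tau^0\in Q_d$, and let $\tau$ arise from $\tau^0$ by raising the demand of $uu'$. Algorithm 10 makes at most $6(2d+1)^2$ polls, and it admits the flow if and only if $\tau\in Q_d$.*

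In particular, the algorithm has factor $\alpha_d$. The demands stay in $Q_d$ as flows arrive and depart, so it can be used repeatedly.

*Proof:* A round makes at most $2N-1$ polls, so the total is at most $2+3N(2N-1)\le6N^2$. If $\tau\in Q_d$, no test fails. If $\tau$ lacks reserve, the first line rejects.

Now suppose $\tau$ has reserve but is infeasible. Let $W$ be a minimal overloaded set with core $w$. Then $|W|\le N$, and $u\in W$ because $\tau^0$ is feasible. By Lemma 4, it suffices to show that $w$ is finished before the algorithm can admit.

First, a candidate exists as long as $w$ is unfinished. Take $X=W\cap R^+$. No link joins $R$ to $W\setminus X$, so (2) gives
$$f(X\setminus Z)-f(X)=f(W\setminus Z)-f(W)\quad\text{for all } Z\subseteq X\cap R.$$
If $w\in X$, then $(X,w)$ is a candidate by (4). If $w\notin X$, the difference is positive for every nonempty $Z\subseteq X\cap R$. Since $f(\emptyset)-f(X)<0$, it follows that $X\not\subseteq R$. Any $z\in X\setminus R$ is unfinished, and $(X,z)$ is a candidate.

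Next, let $(X,z)$ be the candidate actually chosen in a round that begins with $w$ unfinished. The set $X\cap W$ contains $u$. If it were contained in $R\setminus\{z,w\}$, then $f(X\setminus W)>f(X)$ and $f(W\setminus X)>f(W)$, contrary to (3). So at least one of the following holds.

(i) $X$ contains an unpolled node of $W$. The first step of its exploration polls it in this round.

(ii) $z\in W$. Then a further node of $W$ is finished in this round.

(iii) $w\in X$. Then explore($w$) advances by at least one step.

Case (i) occurs at most $N-1$ times, and each of the other cases at most $N$ times. Hence fewer than $3N$ rounds begin with $w$ unfinished. ∎

The lower bound uses a network that can hide an overloaded set in many different ways. It is built from a gadget with $\binom k2$ exits, of which an overloaded set needs only $k-1$. For $k=3$ the construction is a tree of majority gates.

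**Construction 12.** Fix integers $k\ge3$ and $D\ge1$. The *gadget* is a directed graph whose vertices are the subsets of $\{1,\dots,k\}$ with at least two elements. Each set of size $r\ge3$ has an arc to each of its $r$ subsets of size $r-1$. The full set is the *entry*, and the two-element sets are the *exits*.

Build a directed graph $J$ as follows. Start with a vertex $o$, the *junction* of depth $0$. At each junction of depth $j<D$, attach a new gadget having that junction as its entry. The exits of this gadget are junctions of depth $j+1$. The vertices of $J$ fall into layers, with every arc going from one layer to the next. In particular, $J$ is bipartite.

Assign weights to the arcs layer by layer. Let $b(a)$ be the total weight entering a vertex $a$, so that $b(o)=0$. If $a$ has $r\ge3$ outgoing arcs, give each of them the weight
$$c(a)=\frac{b(a)+2\varepsilon}{r-2}. \tag{5}$$
Put $\sigma(a)=2\varepsilon+b(a)$ if $a$ is a junction of depth $D$, and $\sigma(a)=2\varepsilon$ otherwise. Let $t(a)$ be $\sigma(a)$ plus the total weight of all arcs at $a$.

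Within one gadget, all sets of size $r$ have the same entering weight $b_r$, and
$$b_{r-1}=\frac{k-r+1}{r-2}\,(b_r+2\varepsilon)\qquad(3\le r\le k).$$
The product of the fractions $(k-r+1)/(r-2)$ over $3\le r\le k$ equals $1$. Therefore $b_2-b_k$ is $\varepsilon$ times a constant depending only on $k$, and the weights grow only linearly with depth. So there is a constant $C$, depending only on $k$, such that
$$t(a)\le CD\varepsilon\quad\text{for every vertex } a. \tag{6}$$

Assume $CD\varepsilon\le1/2$. The network has two nodes $a^0,a^1$ for each vertex $a$ of $J$. For each arc $aa'$, both links $a^0a'^0$ and $a^1a'^1$ have demand equal to the weight of the arc. The link $a^0a^1$ has demand $1-t(a)$. Thus $a^0$ and $a^1$ have idle time $\sigma(a)$, and the links of positive demand form a bipartite graph. ∎

**Theorem 13.** *For every $0<\gamma<1$ and all sufficiently large $d$, every single-flow algorithm with factor $\alpha_d$ makes more than $d^{2-\gamma}$ polls on some input. This holds even if the topology is known in advance and any node may be polled.*

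*Proof:* Put $m=\binom k2$ and $p=\log m/\log(k-1)$. Since $p\to2$ as $k\to\infty$, one can fix $k\ge3$ with $p>2-\gamma$. Suppose an algorithm always makes at most $q=\lfloor d^{2-\gamma}\rfloor$ polls. Let $D$ be the least integer with $q(2/k)^D\le1/4$. Then $D=O(\log d)$, so for large $d$,
$$6k^2q^{1/p}\,CD\varepsilon\le\tfrac12. \tag{7}$$

Take the network of Construction 12 and add $q$ spare nodes. Make the network complete by adding links of demand $0$, and call the demand vector $\tau^0$. Let the new flow raise the demand of $o^0o^1$ by $\varepsilon$, giving $\tau$, and let $u=o^0$. Both vectors have reserve, and their links of positive demand form a bipartite graph. Hence $\tau^0\in Q_d$ and $\alpha_d\tau$ is feasible, so the algorithm admits the flow.

Call a vertex $a$ of $J$ *marked* if $a^0$ or $a^1$ was polled. At most $q$ vertices are marked, and $o$ is one of them. Let $w$ be an unpolled spare node. The demands between unpolled nodes will now be changed so that admitting the flow is an error.

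**Choice of a hidden set.** In each gadget, independently pick a uniformly random element of $\{1,\dots,k\}$. Call the vertices of that gadget which contain this element *chosen*. A junction is *live* if it is $o$, or if it is a chosen exit of a gadget whose entry is live. There are $(k-1)^j$ live junctions of depth $j$, and each junction of depth $j$ is live with probability $(2/k)^j$.

Let $h$ be the least nonnegative integer with $m^h\ge q$. Then $(k-1)^h\le kq^{1/p}$. Fewer than $(k-1)^h$ live junctions have depth less than $h$. The expected number of marked live junctions of depth at least $h$ is at most
$$q(2/k)^h\le m^h(2/k)^h=(k-1)^h.$$
By Markov's inequality, this number exceeds $2(k-1)^h$ with probability at most $1/2$. The probability that some marked junction of depth $D$ is live is at most $1/4$. So the choices can be fixed in such a way that there are at most $3kq^{1/p}$ marked live junctions, none of depth $D$.

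Start with $X=\{o\}$. Whenever $X$ contains a marked junction, add the chosen vertices of the gadget with that entry, and continue until nothing more is added. Every junction in $X$ is live, so the required gadgets exist. Let $T$ be the set of unmarked junctions in $X$. Then $|T|\le3k^2q^{1/p}$.

Within a gadget, every superset of a chosen set is chosen. Also, exactly one outgoing arc of a chosen set of size at least three leads to an unchosen set. Therefore:

(a) every arc with head in $X$ has its tail in $X\setminus T$;

(b) every vertex of $X\setminus T$ has exactly one outgoing arc that leaves $X$.

**Change of demands.** For each $a\in T$, give the links $wa^0$ and $wa^1$ demand $t(a)$, and lower the demand of $a^0a^1$ to $1-2t(a)$. Let $\hat\tau^0$ and $\hat\tau$ be the vectors obtained in this way from $\tau^0$ and $\tau$. Only the idle time of $w$ changes. By (6) and (7), all demands are nonnegative and the idle time of $w$ is at least $1/2$. So both vectors have reserve.

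**Feasibility of $\hat\tau^0$.** Consider the following network flow in $J$, with the weights as capacities. Inject $t(a)$ at each $a\in T$. Send the full weight of each arc inside $X$ backwards, and the full weight of each arc leaving $X$ forwards.

By (a), a vertex $a\in T$ sends flow along all its arcs, so it retains $\sigma(a)$. By (a) and (b), a vertex $a\in X\setminus T$ with $r$ outgoing arcs receives $(r-1)c(a)$ and sends $c(a)+b(a)$. By (5), it retains $2\varepsilon=\sigma(a)$.

Treat the vertices outside $X$ layer by layer. Such a vertex $a$ receives at most $b(a)$. If it is a junction of depth $D$, it retains this amount, which is at most $\sigma(a)$. Otherwise it divides the amount equally among its outgoing arcs. These have enough capacity by (5), and their heads lie outside $X$ by (a).

Use this flow in both copies of $J$, with the injections coming from $w$. The result respects the capacities $\hat\tau^0$ and saturates every link at $w$, so it has value $1-s(w)$. Every other node retains at most its idle time. Hence, with $s$ and $f$ computed for $\hat\tau^0$, every set $S$ containing $w$ satisfies
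$$1-s(w)\le s(S\setminus\{w\})+\hat\tau^0(S,V\setminus S),$$
that is, $f(S)\ge1$. No set avoiding $w$ is overloaded either, since the links of positive demand not incident to $w$ form a bipartite graph. Thus $\hat\tau^0\in Q_d$.

**Infeasibility of $\hat\tau$.** Let $W=\{w\}\cup\{a^0,a^1:a\in X\}$, a set of odd cardinality. In the flow above, every link leaving $W$ is saturated outwards, and every node of $W\setminus\{w\}$ retains exactly its idle time. So $f(W)=1$ for $\hat\tau^0$. The link $o^0o^1$ lies inside $W$, so $f(W)=1-2\varepsilon$ for $\hat\tau$. Thus $\hat\tau$ is infeasible.

The vectors $\tau$ and $\hat\tau$ differ only on links with both ends unpolled. The algorithm therefore admits the same request from the state $\hat\tau^0$, a contradiction. ∎

### 4.3. Complexity Analysis

Listing the candidates in Algorithm 10 may take time exponential in $d$. This can be avoided at the price of more polls.

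**Proposition 14.** *Under the hypotheses of Theorem 11, node $u$ can decide whether $\tau\in Q_d$ with $O(d^4)$ polls and a number of arithmetic operations polynomial in $d$ and $\Delta$.*

*Proof:* Check the idle times of $u$ and $u'$, so that $\tau$ may be assumed to have reserve. Complete explore($u$). Let $F$ denote the set of finished nodes. The following procedure selects the nodes to be explored next.

Start with $U=V$ and a mass distribution $\mu$ having mass $1$ at $u$ and $0$ elsewhere. While $\mu(F\cap U)>0$, choose a nonempty $Y\subseteq F\cap U$ maximizing
$$\lambda=\frac{\mu(Y)}{\beta(Y)},\qquad\text{where }\beta(Y)=s(Y)+\tau(Y,U\setminus Y).$$
Delete $Y$ and its mass from $U$, and add $\lambda\,\tau(Y,\{z\})$ to the mass of each remaining node $z$. At the end, select all nodes of mass at least $\varepsilon/(2N)$.

Only links incident to $F$ are used. Each maximization is a standard parametric minimum cut problem [15]. The total mass never increases, so at most $2N/\varepsilon=O(d^2)$ nodes are selected. All of them are outside $F$ and adjacent to $F$.

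Let $W$ be a minimal overloaded set with a core $w\notin F$. It will be shown that some node of $W$ is selected. Let $Y_i$ and $\lambda_i$ be the successive choices. With $\mu$ and $\beta$ evaluated just before $Y_i$ is deleted, and $\beta'$ just after,
$$\mu(Y_i\cup Y_{i+1})=\lambda_i\,\beta(Y_i\cup Y_{i+1})+(\lambda_{i+1}-\lambda_i)\,\beta'(Y_{i+1}).$$
The maximality of $\lambda_i$ therefore gives $\lambda_{i+1}\le\lambda_i$.

Put $Z_i=W\cap(Y_1\cup\dots\cup Y_i)$ and $K_i=s(Z_i)+\tau(Z_i,V\setminus W)$. Let $M_i$ be the mass in $W$ after the $i$th deletion and redistribution. Then $M_0=1$ and $K_0=0$. Since $u\in W\cap Y_1$, one has $\varepsilon\le K_1\le K_2\le\dots\le f(W)<1$. The monotonicity of the $\lambda_i$, together with (2) and (4), gives
$$M_i\ge\lambda_i\,\tau(Z_i,W\setminus Z_i)\ge\lambda_iK_i.$$

By the maximality of $\lambda_i$, the mass deleted from $W$ with $Y_i$ is at most
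$$\lambda_i\,\beta(Y_i\cap W)\le\lambda_i\big(K_i-K_{i-1}+\tau(Y_i\cap W,W\setminus Z_i)\big).$$
At least $\lambda_i\,\tau(Y_i\cap W,W\setminus Z_i)$ is returned to $W$. Hence
$$M_{i-1}\le M_i+\lambda_i(K_i-K_{i-1})\le M_i\,(2-K_{i-1}/K_i).$$
For $i=1$ this gives $M_1\ge1/2$. For $i\ge2$, the inequality $2-x\le1/x$ for $x>0$ gives $M_{i-1}K_{i-1}\le M_iK_i$. So the final mass in $W$ is at least $\varepsilon/2$. Since $|W|\le N$, some node of $W$ is selected.

Complete the explorations of the selected nodes, add them to $F$, and repeat, for $N$ rounds in all. Reject if any exploration returns no. If $\tau$ is infeasible, each round finishes a new node of $W$ until $w$ is finished, and then Lemma 4 applies. There are $O(d^3)$ explorations in total, and the stated bounds follow from Theorem 8. ∎

## 5. Concluding Remarks

Under primary interference, the factor $(2d+3)/(2d+2)$ does not require knowledge of a ball of radius $d$. It is exactly the best factor achievable with $2d+1$ adaptive polls per node, and it is achieved with polynomial computation. When one node must decide on a new flow by itself, from an arbitrary state in $Q_d$ and without stored information, the number of polls needed lies between $d^{2-o(1)}$ and $O(d^2)$.

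Several questions remain. First, Proposition 6 shows that $2d-1$ polls cannot give the factor $\alpha_d$, but it leaves open whether $2d$ polls can. Second, it is not known whether a single flow can be decided with $O(d^2)$ polls in polynomial time. Third, Theorem 13 does not cover algorithms that store auxiliary information, keep the demands in a smaller region than $Q_d$, or occasionally admit an infeasible flow. Any of these freedoms might reduce the number of polls.

## References

[1] K. J. Ahn and S. Guha. Near linear time approximation schemes for uncapacitated and capacitated $b$-matching problems in nonbipartite graphs. *SODA*, 2014. arXiv:1307.4355.

[2] S. Behnezhad, M. Roghani and A. Rubinstein. Local computation algorithms for maximum matching: new lower bounds. *FOCS*, 2023.

[3] M. Blum and R. Impagliazzo. Generic oracles and oracle classes. *FOCS*, 1987.

[4] L. R. Ford and D. R. Fulkerson. *Flows in Networks*. Princeton University Press, 1962. (Source for the standard facts on augmenting paths and flow decomposition used in Lemma 4.)

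[5] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards* 69B (1965), 125–130.

[6] S. Forster, D. Nanongkai, T. Saranurak, L. Yang and S. Yingchareonthawornchai. Computing and testing small connectivity in near-linear time and queries via fast local cut algorithms. *SODA*, 2020. arXiv:1910.14344.

[7] A. Ganesan. Performance of distributed mechanisms for flow admission in wireless adhoc networks. arXiv:1109.0687.

[8] A. Ganesan. Performance guarantees of distributed algorithms for QoS in wireless ad hoc networks. arXiv:1810.04109.

[9] S. Gerke and C. McDiarmid. Graph imperfection. I. *J. Combin. Theory Ser. B* 83 (2001), 58–78.

[10] B. Hajek and G. Sasaki. Link scheduling in polynomial time. *IEEE Trans. Inform. Theory* 34 (1988), 910–917.

[11] M. Henzinger, S. Rao and D. Wang. Local flow partitioning for faster edge connectivity. *SIAM J. Comput.* 49 (2020), 1–36.

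[12] C. Nalam and T. Saranurak. Maximal $k$-edge-connected subgraphs in weighted graphs via local random contraction. *SODA*, 2023. arXiv:2302.02290.

[13] L. Orecchia and Z. A. Zhu. Flow-based algorithms for local graph clustering. *SODA*, 2014.

[14] M. W. Padberg and M. R. Rao. Odd minimum cut-sets and $b$-matchings. *Math. Oper. Res.* 7 (1982), 67–80.

[15] G. Gallo, M. D. Grigoriadis and R. E. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM J. Comput.* 18 (1989), 30–55.

[16] W. Rosenbaum and J. Suomela. Seeing far vs. seeing wide: volume complexity of local graph problems. *PODC*, 2020.

[17] C. E. Shannon. A theorem on coloring the lines of a network. *J. Math. Phys.* 28 (1949), 148–151.
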